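\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bK}{\mathbf{K}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Recovery of Periodic Mixtures with Nested Periodic Dictionaries from a Single Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hidden periods of a periodic mixture can be read from its representation in a nested periodic dictionary (NPD). Saidi and Atia showed that basis pursuit and orthogonal matching pursuit both find this representation when two coherence parameters of the NPD sum to less than one. In this paper, their theorem is proved in full from one triangle-inequality estimate. The estimate is applied to the recovery error, normalized entry by entry for basis pursuit and by its largest entry for orthogonal matching pursuit. The proof needs no exact recovery condition, matrix inverse, Neumann series or eigenvalue bound, and no separate argument for uniqueness. With integer weights, it also yields their restricted coherence guarantee.
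\end{abstract}

\begin{IEEEkeywords}
Nested periodic dictionary, Basis pursuit, Orthogonal matching pursuit, Coherence, Period estimation
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{M}{any} measured signals, from brain recordings to DNA sequences, contain several repeating patterns whose periods are unknown. Following \cite{tenneti2018}, we call
\begin{equation}\label{eq:mixture}
y(n)=\sum_{p\in\mathbb{P}_h}y_p(n),\qquad n\in\mathbb{Z},
\end{equation}
a periodic mixture with hidden periods $\mathbb{P}_h$ if two requirements are met. Each $y_p$ is a nonzero sequence of period $p$ that is not a sum of sequences of smaller periods, and no member of $\mathbb{P}_h$ divides another.

The nested periodic dictionaries (NPDs) of \cite{tenneti2015} turn the search for $\mathbb{P}_h$ into a sparse recovery problem. The authors in \cite{saidi} defined the nested periodic inter-coherence $\zeta_{k,m}$ and intra-coherence $\nu_{k,m}$ of an NPD. Their main result \cite[Theorem 1]{saidi} states that basis pursuit (BP) and orthogonal matching pursuit (OMP) recover the representation of the mixture, and hence its hidden periods, if $\zeta_{k,m}+\nu_{k,m}<1$. Their proof imports Tropp's exact recovery condition (ERC) \cite{tropp}, extends it by a case analysis to vectors that occupy only part of the allowed support, and then verifies it by expanding an inverse Gram matrix in a Neumann series.

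None of these steps is needed. Our contributions are as follows.
\begin{itemize}
\item We prove \cite[Theorem 1]{saidi}, with the same hypothesis and for complex dictionaries, by making two substitutions in one elementary estimate. No earlier recovery result is used.
\item We obtain \cite[Theorem 2]{saidi} by inserting weights in the same estimate. The weights account for atoms shared by several hidden periods.
\item We show by an example that OMP can require more iterations than there are nonzero coefficients under this hypothesis, which explains the stopping rule in our statement.
\end{itemize}

\subsection{Notation and paper organization}
Vectors and matrices are set in bold, $(\cdot)^H$ is the conjugate transpose, and $\langle\bu,\bv\rangle=\bu^H\bv$. The dictionary $\bK\in\mathbb{C}^{L\times N}$ has columns (atoms) $\bk_1,\ldots,\bk_N$ of unit $\ell_2$-norm. A vector is \emph{supported on} $S$ if it vanishes outside $S$; it may also have zeros in $S$. We write $q|p$ when $q$ divides $p$, and $\phi$ for Euler's totient function. A maximum over the empty set is zero.

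Section \ref{sec:background} recalls the algorithms, the earlier proofs and the dictionaries. Section \ref{sec:main} states the results, and Section \ref{sec:example} works out the example. Section \ref{sec:discussion} compares the proof with its predecessors.

\section{Background and preliminaries}\label{sec:background}
\subsection{Sparse recovery conditions}
Given $\by=\bK\bx$, BP solves
\begin{equation}\label{eq:bp}
\min_{\bz}\|\bz\|_1\quad\text{subject to}\quad\bK\bz=\by .
\end{equation}
OMP starts from the index set $\Lambda=\emptyset$ and the estimate $\bz=\mathbf{0}$. While the residual $\br=\by-\bK\bz$ is nonzero, it adds to $\Lambda$ an index that maximizes $|\langle\bk_i,\br\rangle|$, and replaces $\bz$ by a minimizer of $\|\by-\bK\bz\|_2$ among vectors supported on $\Lambda$. The residual is therefore orthogonal to all selected atoms. Ties in either step may be broken arbitrarily.

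In \cite{tropp}, Tropp introduced the ERC and bounded it through a Neumann series to obtain a guarantee in terms of cumulative coherence. Dossal and Mallat \cite{dossal} and Gribonval and Nielsen \cite{gribonval} gave the corresponding condition for a fixed support $S$,
\begin{equation}\label{eq:neumann}
\max_{i\notin S}\sum_{j\in S}|\langle\bk_i,\bk_j\rangle|
+\max_{i\in S}\sum_{j\in S\setminus\{i\}}|\langle\bk_i,\bk_j\rangle|<1,
\end{equation}
which is called the Neumann ERC in \cite[Proposition 2.2]{denis}. The hypothesis of \cite[Theorem 1]{saidi} is a version of \eqref{eq:neumann} that is uniform over the supports of periodic mixtures. Fuchs \cite{fuchs} analyzed BP by means of a dual vector that interpolates the signs of $\bx$, and the authors in \cite{robinson} proved that a dual condition for BP is equivalent to a residual condition for OMP.

The simplest earlier arguments known to us, and the closest to ours, are those of Foucart and Rauhut \cite[Theorems 5.14 and 5.15]{foucart}; see also \cite[Theorem 5.10]{lu}. They are stated for cumulative coherence but adapt readily to \eqref{eq:neumann}. They treat OMP through the largest coefficient of the residual together with an eigenvalue bound, and treat BP through the null space property.

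\subsection{Nested periodic dictionaries (NPDs)}\label{subsec:npd}
Let $\mathbb{P}=\{1,\ldots,P_{\max}\}$ and $N=\sum_{q\in\mathbb{P}}\phi(q)$. Split $\{1,\ldots,N\}$ into consecutive blocks $I_1,\ldots,I_{P_{\max}}$ with $|I_q|=\phi(q)$. In an NPD \cite{tenneti2015}, the atom $\bk_j$ with $j\in I_q$ consists of the first $L$ samples of a sequence $\kappa_j(n)$ of period $q$. The defining requirement is that, for each $p\in\mathbb{P}$, the sequences $\kappa_j$ with indices in
\begin{equation}
S_p=\bigcup_{q|p}I_q
\end{equation}
form a basis of the sequences that repeat every $p$ samples.

Up to normalization, block $I_q$ of the Farey dictionary holds the exponentials $e^{2\pi\mathrm{i}an/q}$ with $1\le a\le q$ and $\gcd(a,q)=1$. Their sum is the Ramanujan sum $c_q(n)$. Block $I_q$ of the Ramanujan periodicity transform (RPT) dictionary holds the shifts $c_q(n-a)$ for $0\le a<\phi(q)$.

\section{Problem Setup and Main Results}\label{sec:main}
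Consider the mixture \eqref{eq:mixture} with $\mathbb{P}_h\subseteq\mathbb{P}$. Expand each component in its basis and add the coefficient vectors:
\begin{equation}\label{eq:representation}
y_p=\sum_{j\in S_p}x^{(p)}_j\kappa_j,\qquad \bx=\sum_{p\in\mathbb{P}_h}\bx^{(p)},
\end{equation}
where $\bx^{(p)}\in\mathbb{C}^N$ is supported on $S_p$. We call $\bx$ the representation of the mixture. The first $L$ samples of the mixture form the vector $\by=\bK\bx$, from which we wish to find $\bx$ and $\mathbb{P}_h$. The sets and coherence parameters below are those of \cite{saidi}. The proofs are in the appendices.

\begin{definition}[Support sets]
For a nonempty $\cT\subseteq\mathbb{P}$, let $S_{\cT}=\bigcup_{p\in\cT}S_p$. The family $\mathbb{Q}_k(m)$ consists of the $m$-element sets $\cT\subseteq\mathbb{P}$ such that $|S_{\cT}|\le k$ and no member of $\cT$ divides another.
\end{definition}

If $\mathbb{P}_h\subseteq\cT$, the representation $\bx$ is supported on $S_{\cT}$. We call a period $q$ \emph{active} if $x_j\ne0$ for some $j\in I_q$.

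\begin{example}
For $\mathbb{P}_h=\cT=\{4,6\}$, we have $S_{\cT}=\{1,\ldots,6,11,12\}$. The periods $4$ and $6$ are active, while each of $1$, $2$ and $3$ may or may not be. The indices $1$ and $2$ lie in both $S_4$ and $S_6$.
\end{example}

\subsection{Exact recovery from nested periodic coherence}
\begin{definition}[Nested periodic coherence]
The nested periodic inter-coherence and intra-coherence are
\begin{align}
\zeta_{k,m}&=\max_{\cT\in\mathbb{Q}_k(m)}\ \max_{i\notin S_{\cT}}\ \sum_{j\in S_{\cT}}|\langle\bk_i,\bk_j\rangle|,\\
\nu_{k,m}&=\max_{\cT\in\mathbb{Q}_k(m)}\ \max_{i\in S_{\cT}}\ \sum_{j\in S_{\cT}\setminus\{i\}}|\langle\bk_i,\bk_j\rangle|.
\end{align}
\end{definition}

The following is \cite[Theorem 1]{saidi}, with the meaning of recovery spelled out.

\begin{theorem}[Saidi and Atia]\label{thm:main}
Let $\bK$ be an NPD, let $\cT\in\mathbb{Q}_k(m)$, and assume
\begin{equation}\label{eq:condition}
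\zeta_{k,m}+\nu_{k,m}<1 .
\end{equation}
For every $\bx$ supported on $S_{\cT}$, with $\by=\bK\bx$, the following hold.
\begin{enumerate}
\item[(i)] The vector $\bx$ is the unique solution of \eqref{eq:bp}.
\item[(ii)] OMP selects only indices in $S_{\cT}$ and returns $\bx$ after at most $|S_{\cT}|$ iterations.
\item[(iii)] If $\bx$ represents a mixture with $\mathbb{P}_h\subseteq\cT$, then $\mathbb{P}_h$ consists of the active periods that divide no other active period.
\end{enumerate}
Thus both algorithms identify all the hidden periods.
\end{theorem}

The proof reads \eqref{eq:condition} as saying that a threshold $\theta$ fits between $\zeta_{k,m}$ and $1-\nu_{k,m}$. Take any combination of the atoms in $S_{\cT}$ with coefficients of modulus at most one. Its correlation with each atom outside $S_{\cT}$ is below $\theta$, and its correlation with each atom whose coefficient has modulus one is above $\theta$. This one observation gives both (i) and (ii).

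\subsection{Extension to restricted coherence}
The maximization over $\mathbb{Q}_k(m)$ can be avoided by measuring coherence one period at a time.

\begin{definition}[Restricted coherence]
For $p\in\mathbb{P}$, let
\begin{equation}
\zeta_p=\max_{i\notin S_p}\sum_{j\in S_p}|\langle\bk_i,\bk_j\rangle|,\qquad
\nu_p=\max_{i\in S_p}\sum_{j\in S_p\setminus\{i\}}|\langle\bk_i,\bk_j\rangle| .
\end{equation}
\end{definition}

\begin{theorem}[Saidi and Atia]\label{thm:restricted}
Let $\bK$ be an NPD and let $\cT\subseteq\mathbb{P}$ be nonempty. The conclusions of Theorem \ref{thm:main} hold if
\begin{equation}\label{eq:restricted}
2\sum_{p\in\cT}\zeta_p+\max_{p\in\cT}\nu_p-\min_{p\in\cT}\zeta_p<1 .
\end{equation}
\end{theorem}

This is \cite[Theorem 2]{saidi}, and applying it to each $\cT\in\mathbb{Q}_k(m)$ gives \cite[Corollary 3]{saidi}. For an index $i\in S_p$, the argument in \cite[Appendix C]{saidi} bounds the total correlation of $\bk_i$ with the atoms of another set $S_{p'}$ by $\zeta_{p'}$. The definition of $\zeta_{p'}$ justifies this only when $i\notin S_{p'}$. Our proof covers shared indices as well, by weighting each index by the number of sets that contain it.

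\section{A Numerical Example}\label{sec:example}
Theorem \ref{thm:main} runs OMP until the residual vanishes. We show that \eqref{eq:condition} does not allow it to be stopped after as many iterations as $\bx$ has nonzero entries. The example is not used in the proofs.

Take the RPT dictionary with $L=120P_{\max}$. Since $\phi(q)\to\infty$, we can choose $P_{\max}\ge5$ so large that $L<N$. Let $m=1$ and $k=5$, so that $\mathbb{Q}_5(1)$ consists of $\{1\},\ldots,\{5\}$.

By orthogonality of complex exponentials, atoms of distinct periods $p$ and $q$ are orthogonal on any window whose length is a multiple of both. Likewise, when $q|L$, the atoms of period $q$ with shifts $a$ and $b$ have inner product $c_q(a-b)/\phi(q)$. For distinct atoms this equals $-1/2$, $0$ and $-1/4$ when $q=3$, $4$ and $5$, respectively. As $60|L$, we get $\nu_{5,1}=3/4$.

Now take atoms of distinct periods $p\le5$ and $q\le P_{\max}$. Divide the $L$ samples into at least $24$ windows of length $pq$ and a shorter remainder. Only the remainder contributes to the inner product, and it carries at most $1/24$ of the energy of each atom. By the Cauchy--Schwarz inequality, the inner product has modulus at most $1/24$. Hence $\zeta_{5,1}+\nu_{5,1}\le5/24+3/4<1$.

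Since $I_5=\{7,8,9,10\}$, the signal $\by=\bk_7+\bk_8+\bk_9$ has period $5$. Its correlations with the atoms in $I_5$ are $1/2$, $1/2$, $1/2$ and $-3/4$, and all others have modulus at most $1/8$. OMP therefore selects index $10$ first, although $x_{10}=0$. It needs at least four iterations, and its final least-squares step assigns zero to that index.

\section{Discussion and Conclusion}\label{sec:discussion}
Both recovery claims in Theorem \ref{thm:main} follow from the estimate \eqref{eq:key} in Appendix \ref{app:main}. Compared with \cite{saidi}, this removes the ERC, its extension to partially occupied supports, the pseudo-inverse and the Neumann series.

The saving over the direct arguments of \cite{foucart} is smaller, and our proof is indebted to them. The use of a largest coefficient for OMP is taken from there, and our BP step is a dual form of their null space estimate. Their route makes three estimates, for residuals, eigenvalues and null vectors, and passes them through a separate recovery criterion for each algorithm. Here one estimate suffices and neither criterion is needed. Linear independence of the atoms is never established as a separate step, because the strict threshold already gives uniqueness for BP and prevents OMP from stopping at a wrong vector. In contrast to the dual vector of \cite{fuchs}, our test vector is built from the phases of the error, so no linear system has to be solved.

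Theorem \ref{thm:restricted} requires only a rescaling of the test vector, a classical device in the study of diagonal dominance \cite{varga}. The noisy guarantees and the refined sparsity-dependent bound of \cite{saidi} are separate results that we have not addressed.

\begin{thebibliography}{12}
\bibitem{tenneti2018} S.~V. Tenneti and P.~P. Vaidyanathan, ``Minimum data length for integer period estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~10, pp.~2733--2745, 2018.

\bibitem{tenneti2015} S.~V. Tenneti and P.~P. Vaidyanathan, ``Nested periodic matrices and dictionaries: New signal representations for period estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~14, pp.~3736--3750, 2015.

\bibitem{saidi} P.~Saidi and G.~K. Atia, ``Support recovery of periodic mixtures with nested periodic dictionaries,'' arXiv:2110.13200.

\bibitem{tropp} J.~A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, pp.~2231--2242, 2004.

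\bibitem{dossal} C.~Dossal and S.~Mallat, ``Sparse spike deconvolution with minimum scale,'' in \emph{Proc. SPARS}, 2005.

\bibitem{gribonval} R.~Gribonval and M.~Nielsen, ``Beyond sparsity: Recovering structured representations by $\ell^1$ minimization and greedy algorithms,'' \emph{Adv. Comput. Math.}, vol.~28, no.~1, pp.~23--41, 2008.

\bibitem{denis} L.~Denis, D.~A. Lorenz, and D.~Trede, ``Greedy solution of ill-posed problems: Error bounds and exact inversion,'' \emph{Inverse Problems}, vol.~25, 2009, arXiv:0904.0154.

\bibitem{fuchs} J.-J. Fuchs, ``On sparse representations in arbitrary redundant bases,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~6, pp.~1341--1344, 2004.

\bibitem{robinson} D.~P. Robinson, R.~Vidal, and C.~You, ``Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: Theoretical analysis,'' arXiv:1912.13091.

\bibitem{foucart} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

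\bibitem{lu} J.~Lu, ``A first course in sparse optimization,'' arXiv:2601.06173.

\bibitem{varga} R.~S. Varga, \emph{Ger\v{s}gorin and His Circles}. Springer, 2004.
\end{thebibliography}

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Write $S=S_{\cT}$ and fix $\theta$ with $\zeta_{k,m}<\theta<1-\nu_{k,m}$, so that $\theta>0$. For any $\bu$ supported on $S$ with $\|\bu\|_\infty\le1$, put $\bg=\bK^H\bK\bu$. The atoms have unit norm, so $g_i-u_i=\sum_{j\in S\setminus\{i\}}\langle\bk_i,\bk_j\rangle u_j$. The triangle inequality gives
\begin{equation}\label{eq:key}
|g_i-u_i|<1-\theta\quad(i\in S),\qquad\quad |g_i|<\theta\quad(i\notin S).
\end{equation}

\emph{(i) BP.} Let $\bK\bz=\by$ and $\bh=\bx-\bz\ne\mathbf{0}$. Take $u_i=h_i/|h_i|$ if $i\in S$ and $h_i\ne0$, and $u_i=0$ otherwise. Whenever $h_i\ne0$, \eqref{eq:key} yields
\begin{equation}\label{eq:coordinate}
\re(\overline{h_i}\,g_i)>
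\begin{cases}
\phantom{-}\theta|h_i|\ \ge\ \theta(|x_i|-|z_i|), & i\in S,\\
-\theta|h_i|\ =\ \theta(|x_i|-|z_i|), & i\notin S.
\end{cases}
\end{equation}
When $h_i=0$, all these terms vanish. Summing over $i$ gives
\begin{equation}
0=\re\langle\bK\bh,\bK\bu\rangle=\re\langle\bh,\bg\rangle>\theta\left(\|\bx\|_1-\|\bz\|_1\right),
\end{equation}
so $\|\bz\|_1>\|\bx\|_1$.

\emph{(ii) OMP.} Suppose that $\Lambda\subseteq S$, as is true at the start, and that the current error $\bh=\bx-\bz$ is nonzero. Take $\bu=\bh/\|\bh\|_\infty$, so that $\bK^H\br=\|\bh\|_\infty\,\bg$. By \eqref{eq:key}, $|g_i|>\theta$ at an index where $|u_i|=1$, whereas $|g_i|<\theta$ outside $S$. Thus $\br\ne\mathbf{0}$ and the next index lies in $S$. It is a new index, since $\br$ is orthogonal to the selected atoms. So $\Lambda$ grows inside $S$ as long as $\bz\ne\bx$, and OMP stops with $\bz=\bx$ after at most $|S|$ iterations.

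\emph{(iii) Hidden periods.} Let $p\in\mathbb{P}_h$. The vector $\bx^{(p)}$ is nonzero on $I_p$, since otherwise \eqref{eq:representation} would express $y_p$ as a sum of sequences of smaller periods. Every other $\bx^{(p')}$ vanishes on $I_p$, because $p\nmid p'$. Hence every hidden period is active. By \eqref{eq:representation}, every active period divides a hidden period. As no hidden period divides another, the hidden periods are exactly the active periods that are maximal under divisibility. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:restricted}}\label{app:restricted}
Write $S=S_{\cT}$, $Z=\sum_{p\in\cT}\zeta_p$, $\hat\nu=\max_{p\in\cT}\nu_p$ and $\check\zeta=\min_{p\in\cT}\zeta_p$. By \eqref{eq:restricted}, we have $\hat\nu<1$ and can fix $\theta$ with
\begin{equation}
Z<\theta<1-\hat\nu-(Z-\check\zeta).
\end{equation}
Let $d_j$ be the number of $p\in\cT$ with $j\in S_p$. Then $d_j\ge1$ on $S$ and $d_j=0$ elsewhere. If $|u_j|\le d_j$ for all $j$ and $\bg=\bK^H\bK\bu$, then
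\begin{equation}
|g_i-u_i|\le\sum_{p\in\cT}\ \sum_{j\in S_p\setminus\{i\}}|\langle\bk_i,\bk_j\rangle|
\le\sum_{p\in\cT:\ i\in S_p}\nu_p+\sum_{p\in\cT:\ i\notin S_p}\zeta_p .
\end{equation}
For $i\notin S$, the right side equals $Z<\theta$. For $i\in S$, it is at most
\[
d_i\hat\nu+Z-\check\zeta<(d_i-1)\hat\nu+1-\theta\le d_i-\theta .
\]
We have obtained the weighted form of \eqref{eq:key},
\begin{equation}\label{eq:weighted}
|g_i-u_i|<d_i-\theta\quad(i\in S),\qquad\quad |g_i|<\theta\quad(i\notin S).
\end{equation}
For BP, take $u_i=d_ih_i/|h_i|$ if $h_i\ne0$, and $u_i=0$ otherwise. Then \eqref{eq:weighted} gives \eqref{eq:coordinate}. For OMP, take $\bu=\bh/t$ with $t=\max_{j\in S}|h_j|/d_j$. Then $\bK^H\br=t\bg$, and \eqref{eq:weighted} gives $|g_i|>\theta$ at an index attaining this maximum and $|g_i|<\theta$ outside $S$. The remaining steps of Appendix \ref{app:main} apply unchanged. \hfill$\blacksquare$

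\end{document}
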